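# CONSTANT-DEPTH GRAPH NEURAL NETWORKS PREDICT OPTIMAL SOLUTIONS OF RANDOM BINARY PACKING LPs OF LARGE CONSTANT DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) for linear programming (LP) are commonly trained to reproduce an optimal solution coordinate by coordinate. The known constant-depth guarantees for sparse binary LPs concern only the objective value, and a point of nearly optimal value can be far from every optimal solution. We close this gap for uniformly random binary packing LPs with a fixed aspect ratio and a sufficiently large constant average degree. We prove an error bound that does not depend on the number $n$ of variables: for every $\epsilon,\eta>0$ there is a $\delta>0$ such that, on a $1-\eta$ fraction of large instances, *every* feasible point whose value is within $\delta n$ of the optimum lies within $\ell_1$-distance $\epsilon n$ of an *exactly* optimal solution. We deduce that an explicit GNN of constant depth, with one feature per node, predicts the least-norm optimal solution to any fixed average error. The data are not perturbed, and the instances are degenerate. Our constants are not explicit, and the results concern the primal LP only.

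## 1 INTRODUCTION

A common way to accelerate an LP solver is to train a GNN on the bipartite graph of variables and constraints, with optimal solutions as labels, and to use its prediction as a warm start. A few layers often suffice (Li et al., 2024). This is surprising, because a shallow network sees a bounded neighborhood of each variable, while the optimal value of that variable can depend on the whole instance.

Chen et al. (2023) proved that GNNs can approximate the least-norm optimal solution, with a network that depends on the dimensions of the LP. Qian et al. (2024) and Li et al. (2024) simulate iterative solvers, with depth bounds that grow with the instance. Anonymous (2025), the starting point of this paper, obtained constant depth for almost all sparse binary LPs by unrolling a distributed algorithm.

That theorem guarantees a nearly optimal *objective value*. The accompanying network, however, is trained on its distance to an optimal *solution*, and the theorem does not say that this loss can be made small. Passing from value to solution requires an error bound. The classical one (Hoffman, 1952), which underlies the linear convergence of first-order solvers (Applegate et al., 2023), has a constant that can grow with the instance. So the original question remains: is the optimal solution itself determined by local information?

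### 1.1 Our contributions

We answer this question affirmatively for the primal LP in the random model of Anonymous (2025), when the average degree is a sufficiently large constant. In that regime we prove a size-independent error bound (Theorem 1), and we show that a constant-depth GNN predicts the least-norm optimal solution (Theorem 2).

**Sparse Binary LPs.** Fix $\alpha,\beta>0$ and let $m=\lfloor\alpha n\rfloor$. Let $\mathcal A_{m,n,\beta}$ be the set of matrices in $\{0,1\}^{m\times n}$ with exactly $\lfloor\beta m\rfloor$ ones. We consider

$$\max\ \mathbf 1^Tx\qquad\text{s.t.}\quad Ax\le\mathbf 1,\quad 0\le x\le 2.$$

The bound $x\le2$ affects only all-zero columns, which would otherwise make the LP unbounded. Write $\mathrm{opt}$ for the optimal value, $X^*$ for the set of optimal solutions, and $x^*$ for the point of $X^*$ of least Euclidean norm. Put $\mathrm{gap}(x)=\mathrm{opt}-\mathbf 1^Tx$, and let $\mathrm{dist}$ denote $\ell_1$-distance.

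**Our Ideas.** Regularizing the LP produces a canonical solution on the random tree that is the local limit of the instance. We compare all nearly optimal points with it, using two observations.

- Observation 1: A random instance contains many copies of every finite tree, and some trees test whether several variables exceed a threshold. These tests show that a nearly optimal point can fall below the canonical solution only at variables that admit a square-summable cost-free perturbation.
- Observation 2: Such perturbations force the nearby dual variables to satisfy more independent-looking linear equations than there are unknowns. At large degree, an entropy count shows that this is rare. The affected variables then form finite clusters, which can be corrected exactly and separately.

**Remark 1.** The closest precedent we know for Theorem 1 is the asymptotic essential uniqueness proved by Aldous (2001) for the assignment problem with continuous random costs. Gamarnik et al. (2014) prove correlation decay for decision networks, again using continuous random costs. Gamarnik (2004) uses local limits to study the value of sparse random LPs. Here only the sparsity pattern is random, and the optimum is not unique.

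## 2 A PRIMAL-DUAL ALGORITHM AND ITS CONNECTION WITH GNNS

### 2.1 The algorithm

Let $G$ be the bipartite graph of $A$. Its $N=m+n$ nodes are the columns and rows, and $d_v$ is the degree of $v$. For $w=(x,y)\in[0,2]^N$ define

$$\mathcal L(x,y)=\mathbf 1^Tx+y^T(\mathbf 1-Ax),\qquad \Phi(w)=(A^Ty-\mathbf 1,\ \mathbf 1-Ax).$$

The linear part $\Phi_0$ of $\Phi$ is skew-symmetric. Hence, for $0<t\le1$, there is a unique $w^t=(x^t,y^t)\in[0,2]^N$ with

$$(\Phi(w^t)_v+tw^t_v)(z-w^t_v)\ge0\qquad\text{for all nodes }v\text{ and all }z\in[0,2].\tag{1}$$

This is the usual Tikhonov regularization (see Browder, 1967). Projected gradient descent-ascent approximates it.

> **Algorithm 1**
> **Parameters:** depth $L$, step size $\gamma$, regularization $t$.
> Initialize $\hat w_0:=0$.
> **For** $\ell=0,\dots,L-1$, at all nodes in parallel:
> $\quad\hat w_{\ell+1}:=\mathrm{clip}_{[0,2]}\big((1-\gamma t)\hat w_\ell-\gamma\Phi(\hat w_\ell)\big)$.
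> **Return** the column part $\hat x_L$ of $\hat w_L$.

**Lemma 1.** *If $2\gamma t\le1$, then $\|\hat w_L-w^t\|_2^2\le4(1-2\gamma t)^LN+\frac{\gamma}{2t}\sum_v(2d_v+3)^2$.*

*Proof.* By (1) and skew-symmetry, $\langle\Phi(w)+tw,w-w^t\rangle\ge t\|w-w^t\|_2^2$ on the box. Also $|\Phi(w)_v+tw_v|\le2d_v+3$. Since clipping is nonexpansive,
$$\|\hat w_{\ell+1}-w^t\|_2^2\le(1-2\gamma t)\|\hat w_\ell-w^t\|_2^2+\gamma^2\sum_v(2d_v+3)^2.$$
Iterating gives the claim. □

**Lemma 2.** *For every binary matrix $A$:*

(a) *Every feasible $x$ satisfies $\langle y^t,\mathbf 1-Ax\rangle\le\mathrm{gap}(x)+tN$.*

(b) *We have $\|(Ax^t-\mathbf 1)_+\|_1\le tN$, and $x^t$ is within distance $tN$ of a feasible point with gap at most $tN$.*

(c) $\langle x^t,x^*-x^t\rangle\ge-tN-2\|y^t-y^{t^2}\|_1$.

(d) *If $s<t$, then $\|w^s-w^t\|_2^2\le\|w^s\|_2^2-\|w^t\|_2^2$.*

*Proof.* Summing (1) gives, for every $w=(x,y)$ in the box,
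$$\mathcal L(x,y^t)-\mathcal L(x^t,y)\le t\langle w^t,w-w^t\rangle\le tN.\tag{2}$$
An optimal fractional cover $y^*$ of the nonzero columns has entries at most 1, so $(x^*,y^*)$ is a saddle point of $\mathcal L$ on the box. Substituting $y^*$ or $x^*$ in (2) gives
$$\mathcal L(x,y^t)\le\mathrm{opt}+tN,\qquad\mathcal L(x^t,y)\ge\mathrm{opt}-tN.\tag{3}$$
The first inequality is (a).

Let $V=\|(Ax^t-\mathbf 1)_+\|_1$. Minimizing the second inequality over $y$ gives $\mathbf 1^Tx^t-2V\ge\mathrm{opt}-tN$. We can make $x^t$ feasible by lowering its entries by at most $V$ in total. The resulting value is at least $\mathrm{opt}-tN+V$ and at most $\mathrm{opt}$, which proves (b).

For (c), take $w=(x^*,y^{t^2})$ in (2). By (3), the left side is at least $-t^2N$.

Finally, (1) implies
$$0\ge2\langle tw^t-sw^s,w^t-w^s\rangle=(t+s)\|w^t-w^s\|_2^2+(t-s)(\|w^t\|_2^2-\|w^s\|_2^2),$$
which gives (d). □

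### 2.2 Connection with GNNs

Each iteration of Algorithm 1 sums over neighbors, applies an affine map, and then applies $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-2)$. So the algorithm is an anonymous $L$-layer GNN with one feature per node.

No constant-depth anonymous GNN predicts optimal solutions in the worst case. For odd $n$, the constraints $x_j+x_{j+1}\le1$ have the unique optimum $(1,0,1,\dots,1)$, yet such a network gives the same output at all columns far from the two ends. The same example rules out a worst-case error bound, since the all-$\frac12$ vector has gap $\frac12$ and distance $n/2$ from the optimum.

## 3 MAIN RESULT

**Theorem 1.** *For every $\alpha>0$ there are $\beta_0,c>0$ with the following property. Given $\beta\ge\beta_0$ and $\epsilon,\eta>0$, there is a $\delta>0$ such that, for all sufficiently large $n$, at least a $1-\eta$ fraction of the matrices in $\mathcal A_{m,n,\beta}$ satisfy:*

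(a) *every feasible $x$ with $\mathrm{gap}(x)\le\delta n$ has $\mathrm{dist}(x,X^*)\le\epsilon n$;*

(b) *any two points of $X^*$ are within distance $e^{-c\beta/\log\beta}\,n$.*

**Theorem 2.** *Given $\alpha>0$, $\beta\ge\beta_0(\alpha)$ and $\epsilon,\eta>0$, there is a depth $L$ with the following property. For all sufficiently large $n$ and at least a $1-\eta$ fraction of $\mathcal A_{m,n,\beta}$, Algorithm 1 with $\gamma=L^{-1/2}$ and $t=L^{-1/4}$ satisfies $\|\hat x_L-x^*\|_1\le\epsilon n$.*

**Remark 2.** Entries are bounded, so these theorems also control mean squared error. By Theorem 1(b), the prediction in Theorem 2 has average error at most $\epsilon+e^{-c\beta/\log\beta}$ against whichever optimal solution a solver supplies as a label. Some positive term is unavoidable here, because a positive fraction of rows contain two degree-one columns, which can exchange their values. Theorem 1(a) applies to any method that returns a feasible point of nearly optimal value. In particular, it applies to the primal output of the GNN of Anonymous (2025), with zero columns set to 2.

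The rest of this section proves the theorems. From now on $A$ is uniform in $\mathcal A_{m,n,\beta}$, and $a=\alpha\beta$.

### 3.1 Notations and properties of average instances

Let $T$ be the random tree in which each column has $\mathrm{Poi}(a)$ row children and each row has $\mathrm{Poi}(\beta)$ column children. We write $\mathbb P_c$ when its root $o$ is a column and $\mathbb P_r$ when it is a row. We use $A$ and $\Phi$ on $T$ as on $G$. A function of a rooted graph is *local* if it depends only on a ball of fixed radius around the root.

We use the following standard facts (Aldous & Steele, 2004; Aldous & Lyons, 2007).

- Seen from a uniform column or row, $G$ converges locally to $T$. Averages of bounded local functions converge in probability, and the degrees have bounded moments.
- Every measurable function of the rooted tree is a limit in probability of local functions.
- The mass transport principle holds. In particular, $\mathbb E_c\sum_{i\sim o}g(i,o)=\alpha\,\mathbb E_r\sum_{j\sim o}g(o,j)$ for isomorphism-invariant $g\ge0$. It also holds for subsequential local limits of $G$ with bounded marks on its nodes.

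**The solution on the tree.** Fix $t$ and let $\gamma=L^{-1/2}$. By Lemma 1, the local functions $\hat w_L$ form a Cauchy sequence in mean square on $T$. Call their limit $w^t(T)$. Then $(G,w^t(G))$ converges locally to $(T,w^t(T))$, so (1) holds on $T$. This convergence comes from local approximations. It therefore also holds jointly for coupled graphs, and when the root is chosen with a uniformly integrable density.

Lemma 2(d) passes to the limit and shows that $w^t(T)$ converges in mean square as $t\to0$. Call the limit $\bar w=(\bar x,\bar y)$. Fix a sequence $t\to0$ along which the convergence holds almost surely at every node.

Call a row *active* if $\bar y_i>0$, and a column *tight* if $(A^T\bar y)_j=1$. By (1) and Lemma 2(b), almost surely:

- $A\bar x\le\mathbf 1$, with equality at active rows;
- each non-isolated column has $(A^T\bar y)_j\ge1$, and is tight if $\bar x_j>0$;
- each isolated column has $\bar x_j=2$.

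We call these the *optimality conditions*. They imply $\bar y\le1$. Mass transport and Lemma 2(b) give
$$\alpha\,\mathbb E_r\bar y_o=\mathbb E_c[\bar x_o;\,d_o>0],\qquad\mathbb E_c\bar x_o=\lim_n\mathbb E[\mathrm{opt}]/n.\tag{4}$$

**Lemma 3.** *Almost surely the following hold.*

(a) *For every square-summable $D$ on $T$, the sums of $D_v(\Phi_0D)_v$ over balls around the root tend to zero along a subsequence of radii.*

(b) *Delete an edge $vv'$, let $U$ be the component of $v$, and put $D=w^t(T)|_U-w^t(U)$. If $v$ is a column, then $t\|D\|_2^2\le2y^t_{v'}(T)$. If $v$ is a row, then $D_v\ge0$, and hence $\bar y_v(T)\ge\bar y_v(U)$.*

*Proof.* (a) By Borel–Cantelli, for all large $r$ every node at depth $r$ has at most $r$ children. In the sum over the ball of radius $r$, the contributions of internal edges cancel. What remains is at most $\sqrt r\,s_rs_{r+1}$ in absolute value, where $s_r$ is the norm of $D$ at depth $r$. Since $\sum_rs_rs_{r+1}<\infty$, the claim follows.

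(b) Put $\varphi=y^t_{v'}(T)$ if $v$ is a column and $\varphi=-x^t_{v'}(T)$ otherwise. Adding (1) for the two solutions gives, at every node $u$ of $U$,
$$tD_u^2+D_u(\Phi_0D)_u\le-\mathbf 1_{u=v}\,\varphi D_v,\tag{5}$$
where $\Phi_0$ is taken in $U$.

We first check that $D$ is square-summable. Delete a uniform edge $e$ from $G$. Summing the finite analogue of (5) gives $t\|w^t(G)-w^t(G-e)\|_2^2\le8$. The graph $G-e$ is uniform with one fewer edge, and the ends of $e$ are asymptotically uniform in it. Joint local convergence therefore gives $\|D\|_2^2\le8/t$.

We may now sum (5) over $U$ using (a). This gives $t\|D\|_2^2\le-\varphi D_v$, which implies both assertions. □

**Flexes and ties.** A *flex* is a square-summable vector $f$, supported on tight columns, such that $(Af)_i=0$ at every active row. Define three sets:

- $F$ is the union of the supports of all flexes;
- $R$ is the set of active rows adjacent to $F$;
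- $S$ is the largest set of columns such that every active row adjacent to $S$ lies in $R$ and has at least two neighbors in $S$.

These sets are measurable. Indeed, $j\in F$ exactly when the flex equations on growing balls have solutions with $f_j=1$ and uniformly bounded norm, and $S$ is obtained by repeatedly deleting columns that violate its condition.

Two columns are *linked* if they share a row, active or not. A *cluster* of a set of columns is a connected component under this relation.

A *near-optimal limit* is a subsequential local limit $(T,x')$ of $(G,x_n)$, where $x_n$ is any feasible point, depending arbitrarily on $G$, with $\mathrm{gap}(x_n)\le\delta_nn$ and $\delta_n\to0$. The theorems follow from the next two propositions.

**Proposition 1.** *For all $\alpha,\beta>0$ and every near-optimal limit, almost surely every non-isolated column with $x'_j<\bar x_j$ belongs to $F$.*

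**Proposition 2.** *If $\beta\ge\beta_0(\alpha)$, then almost surely all clusters of $S$ are finite, and $\mathbb P_c(o\in S)\le e^{-c\beta/\log\beta}$ for some $c=c(\alpha)>0$.*

### 3.2 Construction of the tests: proof of Proposition 1

Suppose the proposition fails. Then there are rationals $0<\zeta<\theta<1$ such that the event
$$B=\{d_o>0,\ o\notin F,\ \bar x_o\ge\theta+\zeta\}$$
satisfies $4p:=\mathbb P_c(B,\ x'_o<\theta-\zeta)>0$. Fix an integer $k>1/\zeta$.

**The test.** We build a tree $H$ with $k$ *input* columns $\xi_1,\dots,\xi_k$ as leaves. All its other nodes are *internal*. Let $\kappa_l=\lfloor l\theta\rfloor-\lfloor(l-1)\theta\rfloor$. For $l=1,\dots,k$, add the following rows and the new columns appearing in them, omitting $z_0$:

$$\begin{array}{lll}\kappa_l=0:&z_{l-1}+\xi_l+u_l\le1,&u_l+z_l\le1;\\ \kappa_l=1:&z_{l-1}+v_l\le1,\quad \xi_l+u_l\le1,&u_l+v_l+z_l\le1.\end{array}$$

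The last row in each line is a *unit row*, and the row containing $\xi_l$ is an *input row*. The test has three properties.

(H1) Each internal column lies in exactly one unit row. So the internal columns have total value at most $k$.

(H2) If all inputs equal $\theta$, there is a nonnegative *reference assignment*, with $z_l=l\theta-\lfloor l\theta\rfloor$, that satisfies every row with equality. Its internal value is $k$. If all inputs are at most $\theta-\zeta$, this assignment leaves slack at least $\zeta$ in every input row.

(H3) If all inputs are at least $\theta+\zeta$, no feasible assignment has internal value $k$. Otherwise all unit rows would hold with equality. This gives $z_l\ge z_{l-1}+\xi_l-\kappa_l$, and hence $z_k\ge k\zeta>1$.

Let $G^H$ be obtained by identifying the inputs with a uniform tuple $I$ of $k$ distinct columns of $G$. Let $T^H$ be obtained by identifying them with the roots of independent trees $T_1,\dots,T_k$ of law $\mathbb P_c$. Rooted at a unit row, $T^H$ has the law $\mathbb P_r$ conditioned on an event of positive probability, so Section 3.1 applies to it. For a copy of $H$ in any graph, let $\phi^t$ be the sum of $y^t$ over its input rows.

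**Claim 1.** *Almost surely, if all $T_l$ lie in $B$, then $\phi^t(T^H)/t\to\infty$ along the fixed sequence $t\to0$.*

*Proof.* Suppose the ratio is bounded along a subsequence, and write $(x,y)=\bar w(T^H)$. Then $y$ vanishes on the input rows, so $(x,y)$ satisfies the optimality conditions on each $T_l$. By Lemma 3(b) and Fatou's lemma, $D=(x,y)|_{T_l}-\bar w(T_l)$ is square-summable.

With $(\bar x,\bar y)=\bar w(T_l)$, the term $D_v(\Phi_0D)_v$ equals
$$-x_j(A^T\bar y-\mathbf 1)_j-\bar x_j(A^Ty-\mathbf 1)_j\quad\text{or}\quad-y_i(\mathbf 1-A\bar x)_i-\bar y_i(\mathbf 1-Ax)_i$$
at a column or a row, respectively. These terms are nonpositive, so by Lemma 3(a) they all vanish. Thus $x-\bar x$ is a flex of $T_l$. The root of $T_l$ is not in $F$, so $x$ is at least $\theta+\zeta$ at every input.

Let $x^{\rm ref}$ be the reference assignment. Summing over internal nodes, and using $y=0$ on the input rows, we get
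$$k=\sum_jx^{\rm ref}_j\le\sum_jx^{\rm ref}_j(A^Ty)_j\le\sum_iy_i=\sum_iy_i(Ax)_i=\sum_jx_j(A^Ty)_j=\sum_jx_j.$$
This contradicts (H1) and (H3). □

**Claim 2.** *There is an $M$ such that, for every $t$, with probability at least $p^k/2$ all $T_l$ lie in $B$ and $\phi^t(T^H)\le Mt$.*

The two claims contradict each other, so Claim 2 will prove Proposition 1. The difficulty is that attaching a test could completely change which nearly optimal point is selected. We avoid this with a stable random selection, modeled on the exponential mechanism of McSherry & Talwar (2007).

*Proof.* Choose an event $B'$, given by finitely many types of balls of one fixed radius, with $\mathbb P_c(B\triangle B')\le p^k/(4k)$. In a finite graph, $B'$ also denotes the set of columns at which this event holds. Below, $K$, $K'$, $C$ and the implied constants are independent of $t$ and $n$.

*Step 1: selecting a set of small variables.* For a set $J$ of columns, let $\mathrm{val}(J)$ be the optimum with the additional bounds $x_j\le\theta-\zeta$ for $j\in J$. Draw $J$ from the distribution $\pi_G(J)\propto e^{W(J)}$, where
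$$W(J)=|J\cap B'|/p-(\mathrm{opt}-\mathrm{val}(J))/t.$$
This distribution has entropy at most $n$, so $\mathbb E_\pi W\ge\max W-n$. Since $W(\emptyset)=0$, every graph with $n$ columns satisfies
$$\mathbb E_\pi[\mathrm{opt}-\mathrm{val}(J)]\le(1+1/p)\,tn.\tag{6}$$

Now compare with $J_0=\{j:(x_n)_j<\theta-\zeta\}$. We have $\mathrm{opt}-\mathrm{val}(J_0)\le\delta_nn$. Along the subsequence defining $x'$, we also have $\mathbb E|J_0\cap B'|\ge(3p-o(1))n$. Hence, for fixed $t$ and large $n$, $\mathbb E|J\cap B'|\ge pn$. By Jensen's inequality,
$$\Pr(I\subseteq J\cap B')\ge p^k-o(1).\tag{7}$$

*Step 2: tests with selected inputs have small multipliers.* A *copy* of $H$ in a finite graph is an injective embedding in which the internal nodes have no further edges. Each node is internal to at most $K=K(H)$ copies.

Given $J$, let $x$ attain $\mathrm{val}(J)$. For each copy $g$ whose inputs lie in $J$, obtain $x^g$ from $x$ by substituting the reference assignment on $g$. Put
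$$\tilde x=x+K^{-1}\sum_g(x^g-x).$$
Each entry and each row sum is changed by at most $K$ of the terms, so $\tilde x$ is feasible. By (H1) and (H2), its value is at least $\mathrm{val}(J)$, and each $g$ contributes slack at least $\zeta/K$ to each of its input rows. Lemma 2(a) and (6) give
$$\sum_g\phi^t(g)\ \pi(J\text{ contains the inputs of }g)=O(tN),\tag{8}$$
where the sum is now over all copies.

Apply (8) to a uniform graph $G^+$ with the same numbers of rows, columns and edges as $G^H$. Since $H$ is a tree, $G^+$ has $\Theta(n)$ copies in expectation. Deleting the internal nodes shows that a uniform pair of such a graph and a copy in it is distributed as $G^H$, up to relabeling. Therefore
$$\mathbb E\big[\phi^t(G^H)\,\pi_{G^H}(I\subseteq J)\big]=O(t).\tag{9}$$
The same description shows that $(G^H,w^t)$, seen from the test, converges locally to $(T^H,w^t)$.

*Step 3: the selection is stable.* Suppose $I\subseteq B'$ in $G$. The balls defining $B'$ have bounded size, so attaching $H$ changes the set $B'$ in at most $K'$ columns.

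Use the equivalent weights $\exp(|J\cap B'|/p+\mathrm{val}(J)/t)$. By (H1), a set of columns of $G^H$ has weight at most $e^{k/t+K'/p}$ times the weight of its restriction in $G$. By (H2), a set of columns of $G$ containing $I$ has weight in $G^H$ at least $e^{k/t-K'/p}$ times its weight in $G$. There are at most $3k$ new columns, and the factors $e^{k/t}$ cancel. Thus
$$\pi_{G^H}(I\subseteq J)\ge2^{-3k}e^{-2K'/p}\,\pi_G(I\subseteq J).$$

With $J\sim\pi_G$, equation (9) now gives $\mathbb E[\phi^t(G^H);\,I\subseteq J\cap B']\le Ct$. Put $M=4C/p^k$. By (7) and Markov's inequality,
$$\Pr\big(I\subseteq B',\ \phi^t(G^H)\le Mt\big)\ge\tfrac34p^k-o(1).$$
Let $n\to\infty$. Replacing $B'$ by $B$ then loses at most $p^k/4$. □

### 3.3 Ties do not percolate: proof of Proposition 2

In this subsection $\beta$ is large, and constants depend only on $\alpha$. Let $\rho=\mathbb P_r(\bar y_o>0)$.

**Lemma 4.** $\rho\ge c/\log\beta$.

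*Proof.* Choose $\tau=O(\sqrt{\log\beta/\beta})$ such that $\mathbb E(|d-\lambda|-\tau\lambda)_+\le\tau$ for $d\sim\mathrm{Poi}(\lambda)$ and $\lambda\in\{a,\beta\}$.

At a root column, let $Z=\sum_{i\sim o}\bar y_i(T_i)$, where $T_i$ is the subtree below $i$. This is a compound Poisson variable with mean $\mu=a\,\mathbb E_r\bar y_o$, and it has $\mathrm{Poi}(a\rho)$ nonzero terms. By mass transport and (4),
$$1\ge\mathbb E_r(A\bar x)_o=\alpha^{-1}\mathbb E_c[d_o\bar x_o]\ge(1-\tau)\mu-O(\tau).$$
By Lemma 3(b), $(A^T\bar y)_o\ge\max(1,Z)$ unless $o$ is isolated. Hence
$$1\le\mathbb E\max(1,Z)\le e^{-a}+\alpha\,\mathbb E_r[d_o\bar y_o]\le(1+\tau)\mu+O(\tau).$$
It follows that $\mu=1+O(\tau)$ and $\mathbb E|Z-1|=2\,\mathbb E\max(1,Z)-1-\mu=O(\tau)$.

Let $Z'$ be an independent copy of $Z$. Then $Z-Z'$ is a sum of $\mathrm{Poi}(2a\rho)$ positive terms with independent uniform signs. With probability at least $1/2$, there are at most $8a\rho$ terms and their unsigned sum $Z+Z'$ is at least 1. Their squares then sum to at least $1/(8a\rho)$. Khintchine's inequality gives $c(a\rho)^{-1/2}\le\mathbb E|Z-Z'|=O(\tau)$. □

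Call a finite connected set $K$ of columns *poor* if fewer than $\rho a|K|/2$ active rows have exactly one neighbor in $K$.

**Lemma 5.** *The root column lies in a poor set of size $s$ with probability at most $e^{-cs\beta/\log\beta}$.*

*Proof.* The set $K$ and the rows linking its columns form a subtree with at most $2s-1$ nodes. There are at most $16^s$ shapes, and each has at most $(a\beta)^s$ embeddings at the root in expectation.

Given an embedding, the other children of each column in $K$ form an independent Poisson process of subtrees with total intensity $a$, by the Mecke formula. By Lemma 3(b), a child that is active in its own subtree is active in $T$. So the number of active rows with exactly one neighbor in $K$ dominates $\mathrm{Poi}(\rho as)$. A Chernoff bound gives total probability at most $(16a\beta e^{-\rho a/8})^s$. Now apply Lemma 4. □

The next lemma is a version of the first-moment entropy inequalities of Bowen (2010) and Backhausz & Szegedy (2018).

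**Lemma 6.** *Let $Y$ be a measurable function of the row-rooted tree with finitely many values, law $p$, and entropy $H(p)$. Let $\Pi$ be a Poisson multiset of intensity $ap$. For every function $g\ge1$ on finite multisets,*
$$\mathbb E_c\log g\big((Y_i)_{i\sim o}\big)\le\alpha H(p)+\log\mathbb Eg(\Pi).$$

*Proof.* By truncation and approximation, we may assume that $g$ is bounded and $Y$ is local. Then $Y$ labels the rows of $G$ with empirical law tending to $p$, and the average of $\log g$ over the columns tends to the left side.

There are $e^{n(\alpha H(p)+o(1))}$ labelings with empirical law $p+o(1)$. Fix one, and give $A$ independent entries of the same density. The columns are then independent, so the product of $g$ over all columns has expectation $(\mathbb Eg(\Pi)+o(1))^n$. Conditioning on the number of ones costs a factor $O(\sqrt n)$. Markov's inequality and a union bound finish the proof. □

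We also use an inequality of Kesten (1969). If $X_1,\dots,X_s$ are i.i.d. real variables whose largest atom has mass $q<1$, then every atom of their sum has mass at most $Cq/\sqrt{s(1-q)}$, for an absolute constant $C$.

**Lemma 7.** *The density $r=\mathbb P_r(o\in R)$ is less than $a^{-1/10}$.*

*Proof.* *Step 1: a fractional matching.* We use a series-parallel recursion like the one in Bordenave et al. (2011).

Consider an edge $ij$ of the forest on $R\cup F$. Among vectors on the columns on $j$'s side of the edge that have $f_j=1$ and zero row sums on that side, let $\mathcal E_{j\to i}$ be the least squared norm. Define $\mathcal E_{i\to j}$ likewise on $i$'s side, requiring the sum at $i$ to be $-1$ and the other row sums to be zero. Both quantities are positive. Both are finite, as we see by restricting a flex with $f_j=1$. Minimizing branch by branch gives
$$\mathcal E_{j\to i}=1+\sum_{i'\sim j,\ i'\ne i}\mathcal E_{i'\to j},\qquad\mathcal E_{i\to j}^{-1}=\sum_{j'\sim i,\ j'\ne j}\mathcal E_{j'\to i}^{-1}.$$
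Consequently the weights $\omega_{ij}=\mathcal E_{i\to j}/(\mathcal E_{i\to j}+\mathcal E_{j\to i})$ satisfy
$$\sum_j\omega_{ij}=1\quad(i\in R),\qquad\Omega_j:=\sum_i\omega_{ij}<1\quad(j\in F).$$

*Step 2: the dual values on $R$ have an atomic law.* Let $\nu$ be the law of $\bar y_o$ restricted to the event $o\in R$. Divide $(0,1]$ into dyadic cells of length $h$, and choose in each cell a representative of largest $\nu$-mass. Let $Y_i$ be the representative of $\bar y_i$ if $i\in R$, and let $Y_i=0$ otherwise. Let $p$ be the law of $Y$, and put $\ell_i=\log(1/p(Y_i))$. By mass transport,
$$\alpha H(p)\le\Lambda+\alpha r,\qquad\text{where }\ \Lambda:=\alpha\,\mathbb E_r[\ell_o;\,o\in R]=\mathbb E_c\Big[\sum_i\omega_{io}\ell_i;\ o\in F\Big].\tag{10}$$

For a multiset $V$ with sum $\Sigma V$, define
$$g_1(V)=\mathbf 1\{|\Sigma V-1|\le h|V|\}\sum_{v\in V,\ v\ne0}\frac1{p(v)}.$$
An interval of length $2hs$ contains at most $2s+2$ representatives. The Mecke formula therefore gives $\mathbb Eg_1(\Pi)\le a(2a+4)\le3a^2$.

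A column $j\in F$ is tight, and all its active rows lie in $R$. So at $j$ we have $\log g_1\ge\ell_j^*:=\max_{i\sim j,\,i\in R}\ell_i$. Lemma 6 with $g=1+g_1$, together with (10), yields
$$\mathbb E_c[(1-\Omega_o)\ell_o^*;\ o\in F]\le\alpha+\log(1+3a^2).$$
As $h\to0$, $\ell_i$ increases to $\log(1/\nu(\{\bar y_i\}))$. Since $\Omega_j<1$, this limit is almost surely finite on $R$. Thus $\nu$ is purely atomic, and each $i\in R$ has $Y_i=\bar y_i$ for all small $h$.

*Step 3: exact equations cost too much entropy.* Suppose $r\ge a^{-1/10}$. Fix $h$ so small that
$$\mathbb P_c\Big(o\in F,\ \sum_{i\sim o}Y_i\ne1\Big)\le\alpha r/100.$$
Let $p_0$ be the least number such that the nonzero symbols with $p(v)\le p_0$ have total mass $r_0\ge r/100$. Call these symbols *light*, and put $\lambda=ar_0$ and $q=p_0/r_0$. Define
$$g_2(V)=p_0^{-1}\,\mathbf 1\{\Sigma V=1\text{ and }V\text{ contains a light symbol}\}.$$

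The probability that the light part of $\Pi$ is nonempty and has any prescribed sum is $O(q/\sqrt\lambda)$. For $q\le1/2$, this follows from Kesten's inequality after conditioning on the number of light symbols. For $q>1/2$, condition on everything except the count of a most likely light symbol; this count is Poisson with mean at least $\lambda/2$. Hence $\mathbb Eg_2(\Pi)=O(r_0^{-3/2}a^{-1/2})=O(a^{-7/20})$. It follows that
$$g=1+a^{-3}g_1+a^{1/5}g_2\qquad\text{satisfies}\qquad\mathbb Eg(\Pi)\le1+r.$$

Few columns have no light neighbor. To see this, apply Lemma 6 to the two-valued label "light or not", with the test function equal to $e^\lambda$ when no light label is present and 1 otherwise. The density of such columns is then at most $(\alpha+1)/\lambda\le\alpha r/100$.

Call an edge $ij$ between $R$ and $F$ *good* if $p(Y_i)\ge p_0$, the column $j$ has a light neighbor, and the labels around $j$ sum to 1. The total $\omega$-weight per column is $\alpha r$ in expectation. Each of the three conditions fails on edges of weight at most $\alpha r/100$.

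For every edge $ij$ between $R$ and $F$, the value of $\log g$ at $j$ is at least $\ell_i-3\log a$. For a good edge it is at least $\ell_i+\frac15\log a$. Since $\log g\ge0$ and $\Omega_j\le1$, averaging with the weights $\omega$ gives
$$\mathbb E_c\log g\ge\Lambda+\alpha r\,(0.97/5-0.09)\log a\ge\Lambda+0.1\,\alpha r\log a.$$
By Lemma 6 and (10), the left side is at most $\Lambda+\alpha r+r$. This is impossible for large $a$. □

*Proof of Proposition 2.* Let $S_\infty$ be the union of the infinite clusters of $S$, and suppose it has density $\sigma>0$ among the columns. Let $R_\infty\subseteq R$ be the set of active rows adjacent to it, with density $r'\le a^{-1/10}$ among the rows. Let $D$ be the expected number of edges between these two sets per column. Each row of $R_\infty$ has at least two neighbors in $S_\infty$, so $D\ge2\alpha r'$.

We also have $D\ge\rho a\sigma/2$. To prove this, use independent uniform labels to choose, equivariantly in each infinite cluster, a maximal set of columns at mutual distance more than $2s$ within the cluster. Break Voronoi ties by the labels of these centers. The resulting cells are finite and connected, and each has at least $s$ columns. Averaging the number of active neighbors over each cell by mass transport gives
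$$D\ge\tfrac12\rho a\big(\sigma-\mathbb P_c(o\text{ lies in a poor set of size at least }s)\big).$$
Let $s\to\infty$ and apply Lemma 5. In particular, $r'>0$.

By local approximation, with probability tending to one $G$ contains sets of columns and rows whose three densities are arbitrarily close to $\sigma$, $r'$ and $D$. By the binomial tail bound, the expected number of pairs of sets with these densities has exponential rate at most
$$\sigma\log\frac e\sigma+\alpha r'\log\frac e{r'}+D\log u,\qquad u=\frac{e\,a\sigma r'}{D}.\tag{11}$$
The two lower bounds on $D$, together with Lemma 4, give
$$u\le e\beta\sigma/2,\qquad u\le2er'/\rho\le(r')^{0.9}\le a^{-0.09}.$$
They also give $D\ge\frac18\rho a\sigma+\frac32\alpha r'$. So (11) is at most
$$\sigma\log\big(\tfrac12e^2\beta\,u^{\rho a/8-1}\big)+\alpha r'\log\big(e\,(r')^{0.35}\big)<0.$$
This contradiction shows that all clusters of $S$ are finite.

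No active row has exactly one neighbor in a cluster of $S$. Every cluster is therefore poor, and summing Lemma 5 over $s$ bounds $\mathbb P_c(o\in S)$. □

### 3.4 Correctness

**Claim 3.** *In every near-optimal limit, $x'=\bar x$ outside $S$, and $x'$ and $\bar x$ have the same sum on each finite cluster of $S$.*

*Proof.* By (4), $\mathbb E_cx'_o=\mathbb E_c\bar x_o$. Mass transport and (4) then give
$$\mathbb E_c\big[x'_o(A^T\bar y-\mathbf 1)_o;\,d_o>0\big]+\alpha\,\mathbb E_r\big[\bar y_o(\mathbf 1-Ax')_o\big]+\mathbb E_c\big[2-x'_o;\,d_o=0\big]=0.$$
All three integrands are nonnegative, so they vanish. Thus $f=x'-\bar x$ is supported on tight columns and sums to zero at every active row.

An active row that meets the support of $f$ therefore meets it at least twice, including at a negative entry. By Proposition 1, that row lies in $R$. So $f$ is supported in $S$. On a finite cluster $K$ we get $\sum_{j\in K}f_j=\sum_{i\sim K}\bar y_i(Af)_i=0$. □

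*Proof of Theorem 1.* If (a) fails, then along a sequence $n\to\infty$ we can choose feasible points $x_n$ with gap at most $\delta_nn$, where $\delta_n\to0$, and with $\mathbb E\,\mathrm{dist}(x_n,X^*)\ge\epsilon\eta n$. Pass to a joint local limit of $(G,x_n,x^*)$. Claim 3 applies to both marks.

Fix an integer $s$ and a local approximation $S'$ of $S$. Call a cluster $K$ of $S'$ in $G$ *small* if $|K|\le s$. For a small cluster, let $P_K$ be the set of assignments to $K$ that are feasible together with the values of $x^*$ outside $K$, and whose sum is at least $\sum_{j\in K}x^*_j$. This polyhedron contains $x^*|_K$.

Distinct clusters share no row. We may therefore replace $x^*|_K$ by a point of $P_K$ on all small clusters simultaneously, and the result is exactly optimal. Hence $\mathrm{dist}(x_n,X^*)\le\sum_j\psi_j$, where
$$\psi_j=\begin{cases}\mathrm{dist}(x_n|_K,P_K)/|K|&\text{if $j$ lies in a small cluster }K,\\ |(x_n)_j-x_j^*|&\text{otherwise.}\end{cases}$$

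The function $\psi_j$ is local and at most 2. It is continuous in the marks, because a nonempty polyhedron with a fixed matrix depends Lipschitz-continuously on its right-hand side (Hoffman, 1952). So its expectation converges to its expectation in the limit.

In the limit, Claim 3 shows that $\psi_o=0$ if $o\notin S\cup S'$. It also shows that $\psi_o=0$ if the clusters of $o$ in $S$ and $S'$ coincide and are small. By Proposition 2, the remaining event has arbitrarily small probability if we first take $s$ large and then take $S'$ accurate enough. Thus $\mathbb E\,\mathrm{dist}(x_n,X^*)=o(n)$, a contradiction.

For (b), apply Claim 3 to a farthest pair of optimal solutions. Their expected distance on the columns outside $S'$ is at most $(2\,\mathbb P_c(o\in S\setminus S')+o(1))n$. Their distance on $S'$ is at most $2|S'|$, and $|S'|/n$ converges in probability. Since $S'$ can be arbitrarily accurate, their total distance is at most $3\,\mathbb P_c(o\in S)\,n$ with probability tending to one. Apply Proposition 2 and decrease $c$. □

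*Proof of Theorem 2.* Since $x^*$ has least norm in $X^*$, we have $\|x^*\|_2^2\le\|x^t\|_2^2+4\,\mathrm{dist}(x^t,X^*)$. Together with Lemma 2(c), this gives
$$\|x^*-x^t\|_2^2\le4\,\mathrm{dist}(x^t,X^*)+2tN+4\|y^t-y^{t^2}\|_1.$$
Divide by $n$, take expectations, and let first $n\to\infty$ and then $t\to0$. The first term on the right vanishes by Lemma 2(b) and Theorem 1(a). The last vanishes because $w^t(T)$ converges in mean square.

For $t=L^{-1/4}$ and $\gamma=L^{-1/2}$, Lemma 1 gives $\mathbb E\|\hat x_L-x^t\|_2^2=O(L^{-1/4}n)$, with a constant depending on $\alpha$ and $\beta$. Therefore
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\|\hat x_L-x^*\|_2^2=0.$$
The theorem follows from the Cauchy–Schwarz and Markov inequalities. □

## 4 CONCLUSION

For random binary packing LPs of large constant degree, a nearly optimal value forces closeness to an exactly optimal solution, and a constant-depth GNN predicts the least-norm solution. Three limitations remain.

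- The threshold $\beta_0$ given by the proof is very large, and we make no claim for the degree-20 instances in the experiments of Anonymous (2025). Only Proposition 2 uses large degree.
- We obtain no rate for $\delta$ or $L$ in terms of $\epsilon$.
- We do not treat the dual covering LP. Lemma 5 uses the fact that attaching a branch keeps a row active, and the corresponding statement for positive primal variables is false.
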